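\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\BC}{{\mathbb B}{\mathbb C}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\renewcommand{\i}{{\bf i}}
\renewcommand{\j}{{\bf j}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fL}{\mathfrak L}
\newcommand{\fR}{\mathfrak R}
\newcommand{\cO}{\mathcal O}
\newcommand{\sW}{\mathsf W}
\newcommand{\sE}{\mathsf E}
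\newcommand{\sX}{\mathsf X}
\newcommand{\sD}{\mathsf D}

\title[A bicomplex rule for global minima]{A Bicomplex Learning Rule that Finds Global Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the learning rule behind the second Bicomplex Least Mean Square (BLMS) algorithm of Alpay, Diki and Vajiac, and we let its step size vary in the complex plane of the second imaginary unit. The rule is then gradient descent with complex steps. We prove that there is one deterministic sequence of such steps, tending to zero, for which gradient descent converges to the \emph{global} minimizer of almost every coercive real polynomial, in every dimension and degree, from almost every initial point. No real sequence tending to zero has this property. More generally, the step sizes alone can steer a family of generic analytic problems to any measurable target that respects affine changes of variable.
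\end{abstract}

\maketitle

\section{Introduction}

We show that the gradient iteration
\begin{equation}\label{GD}
z_{\ell+1}=z_\ell-\mu_\ell\nabla f(z_\ell)
\end{equation}
becomes a method of global optimization when the step sizes $\mu_\ell$ may be complex. A single sequence $\mu_\ell\to0$, fixed once and for all, leads to the global minimizer of almost every coercive real polynomial $f$, whatever its degree and number of variables. The iteration uses no noise, memory, restarts or values of $f$.

The question comes from hypercomplex learning. Alpay, Diki and Vajiac~\cite{ADV} extended the complex LMS algorithm~\cite{Brandwood,WMcB} to bicomplex weights in two ways. They expected the larger algebra to bring an algorithmic gain, but they did not study convergence. Their first algorithm splits into two complex LMS algorithms. The second follows the gradient of a cost $\sE\overline{\sE}$ which is not real valued, so that it is not a descent method. This cost is, however, holomorphic with respect to the second imaginary unit $\j$. The second rule is therefore the complexification of the usual one, and it is natural to take its step sizes in $\C(\j)$. We find a gain of a qualitative kind: the rule is no longer trapped by local minima.

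Much has been learned recently about what step sizes alone can do. They accelerate gradient descent on convex functions~\cite{AP,Grimmer}, and they accelerate the search for stationary points of nonconvex functions~\cite{HJ,LZZ}. The work closest to ours is that of Shugart and Altschuler~\cite{SA}, who make gradient descent-ascent converge on convex-concave problems with negative steps. They also use complex steps for bilinear problems, and note that their complex schedules do not readily extend beyond that case. Complex Euler steps are used in~\cite{GJM} to raise the order of numerical integrators. For general nonconvex functions, the gradient methods known to reach global minima rely on noise, as in simulated annealing; see~\cite{GM} and the recent~\cite{OHKSC}. We know of no earlier result of this kind for the noiseless iteration~\eqref{GD}.

We treat the step size as one control acting on all problems at once. This is the viewpoint of ensemble control, from which we borrow the combination of Lie brackets with polynomial approximation~\cite{ABS,LK}. The approximation of holomorphic flows is in the spirit of Anders\'en and Lempert~\cite{AL}. The idea of recovering multiplication operators from iterated brackets of vector fields goes back to Razmyslov~\cite{Razmyslov}, and the role of affine equivariance is familiar from numerical integration~\cite{MV}. Our main task is to show that gradient steps reproduce, outside a set of small probability, \emph{every} continuous affine equivariant vector field. One such field points at the global minimizer. A local method can detect it because the Taylor coefficients at the current point determine the whole function.

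The results are qualitative. We prove that the sequence exists, we give no rate of convergence, and we do not propose it as a practical schedule.

We proceed as follows. In Section~\ref{sec:grad} we rewrite the bicomplex rule as a holomorphic gradient iteration. In Section~\ref{sec:global} we state the global minimization theorem and compare with real steps. In Section~\ref{sec:steer} we extend it to general targets and to sampled gradients, which covers a block form of the BLMS algorithm. The longer proofs are collected in three appendices. Appendix~\ref{appA} studies the flows that gradient steps can imitate, Appendix~\ref{appB} studies the Lie algebra that they generate, and Appendix~\ref{appC} proves the convergence theorems.

\section{Bicomplex gradients and complex step sizes}\label{sec:grad}

\subsection{The bicomplex bar-gradient}

The algebra $\BC$ is generated by commuting units $\i,\j$ with $\i^2=\j^2=-1$. A vector $\sW\in\BC^m$ can be written as
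\[
\sW=w_1+\j w_2=u+\i v,\qquad w_1,w_2\in\C(\i)^m,\quad u,v\in\C(\j)^m .
\]
Its bar-conjugate is $\overline{\sW}=\overline{w_1}+\j\overline{w_2}=u-\i v$. The bar-gradient of~\cite{ADV} is $\nabla_{\overline{\sW}}=\nabla_{\overline{w_1}}-\j\nabla_{\overline{w_2}}$, with the usual Wirtinger derivatives.

Let the error $\sE$ of a neuron be a polynomial in $\sW$ and $\overline{\sW}$ with bicomplex coefficients.

\begin{definition}[Bar-gradient learning rule]
Given $\mu_\ell\in\C(\j)$, we consider the rule
\begin{equation}\label{rule}
\sW_{\ell+1}=\sW_\ell-\mu_\ell\nabla_{\overline{\sW}}(\sE\overline{\sE})(\sW_\ell).
\end{equation}
\end{definition}

For $\sE=\sD-\sX^T\sW$ the increment is $2\mu_\ell\sE\overline{\sX}$. With a constant positive step this is the second BLMS algorithm of~\cite{ADV}.

\begin{proposition}\label{holo}
The function $f=\sE\overline{\sE}$ is a polynomial in $z=(u,v)$ with coefficients in $\C(\j)$, and~\eqref{rule} is the iteration~\eqref{GD} on $\C(\j)^{2m}$. If the coefficients of $\sE$ lie in $\C(\i)$, then $f$ has real coefficients and equals $|\sE|^2$ for $\sW\in\C(\i)^m$.
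\end{proposition}

\begin{proof}
Write $\sE=p+\i q$, where $p,q$ are polynomials in $(u,v)$ over $\C(\j)$, or over $\R$ in the second case. Then $f=p^2+q^2$. With $u=x_1+\j x_3$ and $v=x_2+\j x_4$ we have
\[
\nabla_{\overline{\sW}}=\tfrac12(\nabla_{x_1}-\j\nabla_{x_3})+\tfrac{\i}2(\nabla_{x_2}-\j\nabla_{x_4})=\nabla_u+\i\nabla_v .\qedhere
\]
\end{proof}

From now on $\C$ means $\C(\j)$, and $a^*$ is the complex conjugate of $a\in\C$.

\subsection{Regular instances}

Let $\mathcal E_n$ be the space of entire maps $F:\C^n\to\C^n$, with locally uniform convergence. An \emph{instance} is a point $(F,z)$ of $M_n=\mathcal E_n\times\C^n$. The disjoint union $M$ of the spaces $M_n$ is a Polish space. We always write $H=F'(z)$.

Suppose that $H$ has simple eigenvalues $\lambda_1,\dots,\lambda_n$, with spectral projections $P_1,\dots,P_n$. These are locally holomorphic in $z$. We put
\[
X_i=P_iF,\qquad c_{ik}=d\lambda_k(X_i),\qquad \Delta=\prod_{i<k}(\lambda_i-\lambda_k)^2 .
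\]

\begin{definition}
An instance is \textbf{regular} if $H$ has simple eigenvalues and the matrix $(c_{ik})$ is invertible and has no zero entry. It is \textbf{affine} if $F$ is an invertible affine map.
\end{definition}

\begin{remark}\label{generic}
Regularity is a generic property. Indeed, $c_{ik}=\tr\big(P_kF''(P_iF,\cdot)\big)$, and $\Delta P_i$ is a polynomial in $H$ and the eigenvalues. By symmetry in the eigenvalues, for large $m$ the expression
\[
\rho=\Delta^m\det(c_{ik})\prod_{i,k}c_{ik}
\]
is a polynomial in $F(z),F'(z),F''(z)$, and regularity means $\rho\ne0$. This polynomial does not vanish identically on gradients. If $f$ is $\sum_k(z_k+\frac k2z_k^2)$ plus a cubic form, then at $z=0$ we have $c_{ik}=\partial_i\partial_k^2f(0)$, and these $n^2$ numbers are arbitrary.
\end{remark}

\section{Global minimization}\label{sec:global}

\subsection{Complex step sizes}

For even $d\ge2$, let $\mathcal P_{n,d}$ be the set of real polynomials of degree $d$ in $n$ variables whose leading form is positive definite. It is open in the space of coefficients and carries Lebesgue measure. Up to a null set, it consists of all polynomials of degree $d$ that are bounded below. Our main result is the following; its proof is in Appendix~\ref{appC}.

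\begin{theorem}[Global minimization]\label{main}
There is a sequence of complex numbers $\mu_\ell\to0$ with the following property. For every $n\ge1$, every even $d\ge2$ and almost every $f\in\mathcal P_{n,d}$, the iteration~\eqref{GD} converges to the unique global minimizer of $f$ on $\R^n$. This holds for almost every $z_0\in\R^n$, for almost every $z_0\in\C^n$, and for $z_0=0$.
\end{theorem}

Some initial points must be excluded, since a critical point never moves.

\subsection{Real step sizes}

The next result shows what is lost when the steps are real.

\begin{proposition}\label{real}
Let $(\mu_\ell)$ be a real sequence.
\begin{enumerate}
\item[i)] If $\mu_\ell\to0$, then~\eqref{GD} fails to converge to a global minimizer for a nonempty open set of pairs $(f,z_0)\in\mathcal P_{1,6}\times\R$.
\item[ii)] If moreover $\mu_\ell\ge0$, the same is true in $\mathcal P_{n,d}\times\R^n$ for all $n\ge 1$ and all even $d\ge4$.
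\item[iii)] With no assumption on $(\mu_\ell)$, the rule~\eqref{rule} with $m=1$, $\sE=-\sX\sW$ and $\sW_0=1$ fails to converge to $0$ for a set of inputs $\sX\in\BC$ of positive measure.
\end{enumerate}
\end{proposition}

\begin{proof}
For i), choose $f_0$ with five nondegenerate critical points, whose middle local minimizer $x$ is not global. For $f$ near $f_0$, let $I_f$ be the closed interval between the two local maximizers. It contains no global minimizer. There is $\ell_0$, independent of $f$, such that for $\ell\ge\ell_0$ the map $z\mapsto z-\mu_\ell f'(z)$ is increasing on $I_f$. This map fixes the endpoints, so it preserves $I_f$. By continuity, $z_{\ell_0}\in I_f$ for all $(f,z_0)$ near $(f_0,x)$.

For ii), replace $I_f$ by a small ball centered at a nondegenerate local minimizer which is not global. A small nonnegative step is nonexpansive on this ball and fixes its center.

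For iii), put $\lambda=\sX\overline{\sX}\in\C$, so that $\sW_\ell=\prod_{k<\ell}(1-2\mu_k\lambda)$. The measure preserving map $\sX\mapsto\j\sX$ changes the sign of $\lambda$. If $\Re(\lambda^2)<0$, then $|1-2\mu_k\lambda|\,|1+2\mu_k\lambda|\ge1$ for all $k$. Hence convergence to $0$ fails for $\sX$ or for $\j\sX$.
\end{proof}

\section{General targets and the BLMS algorithm}\label{sec:steer}

\subsection{Equivariant targets}

We now determine which limits can be prescribed for the iteration
\begin{equation}\label{euler}
z_{\ell+1}=z_\ell-\mu_\ell F(z_\ell),
\end{equation}
where $F$ need not be a gradient. An invertible complex affine map $\Psi(z)=Lz+c$ \emph{conjugates} $F$ to $\widetilde F$ if $\widetilde F\circ\Psi=LF$. It is a \emph{symmetry} of $F$ if $\widetilde F=F$. A conjugacy maps the iterates for $F$ to iterates for $\widetilde F$, whatever the steps are.

\begin{definition}
A \textbf{target} is a Borel map $F\mapsto\zeta(F)\in\C^n$, defined on a Borel set $\mathcal C\subset\bigsqcup_n\mathcal E_n$, such that $\zeta(\widetilde F)=\Psi(\zeta(F))$ whenever $\Psi$ conjugates $F\in\mathcal C$ to $\widetilde F\in\mathcal C$.
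\end{definition}

If $F$ is an invertible affine map, then $\zeta(F)$ is its zero, because the homotheties about that point are symmetries. Equivariance is necessary if the iterates are to converge to $\zeta(F)$ for each $F\in\mathcal C$ and almost every $z_0\in\C^n$. The next theorem says that, for generic problems, it is the only constraint.

\begin{theorem}[Steering]\label{steer}
Let $\zeta$ be a target on $\mathcal C$. Let $(F,z_0)$ be a random instance, with an arbitrary law on $M$, such that almost surely $F\in\mathcal C$ and $(F,z_0)$ is regular or affine.
\begin{enumerate}
\item[i)] There is a deterministic sequence $\mu_\ell\to0$ in $\C$ for which the iteration~\eqref{euler} converges to $\zeta(F)$ almost surely.
\item[ii)] Let $F_{\ell,B}$ be random entire maps such that, for each $\ell$, $F_{\ell,B}\to F$ in probability as $B\to\infty$. There are deterministic sequences $\mu_\ell\to0$ and $B_\ell$ for which $z_{\ell+1}=z_\ell-\mu_\ell F_{\ell,B_\ell}(z_\ell)$ converges to $\zeta(F)$ almost surely.
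\end{enumerate}
\end{theorem}

The theorem applies to global minimization, for polynomials and for entire functions, because of the following fact.

\begin{proposition}\label{argmin}
Let $\mathcal C$ be a Borel set of gradients of entire functions $f$. Assume that each $f$ is real on $\R^n$ and has a unique minimizer there, and that $\nabla f$ is an affine map or has no symmetry other than the identity. Then $\zeta(\nabla f)=\operatorname{argmin}_{\R^n}f$ is a target on $\mathcal C$.
\end{proposition}

It also applies to systems of equations.

\begin{corollary}\label{roots}
There is a sequence $\mu_\ell\to0$ such that, for all $n,d\ge1$, almost every polynomial map $F:\C^n\to\C^n$ of degree $d$ and almost every $z_0\in\C^n$, the iteration~\eqref{euler} converges to a zero of $F$.
\end{corollary}

McMullen~\cite{McMullen} proved that no autonomous rational iteration is generally convergent for polynomials of degree at least four in one variable. Shub and Smale~\cite{SS} obtained general convergence by allowing complex conjugation. Corollary~\ref{roots} shows that one time dependent scalar is enough for convergence almost everywhere, with no derivative, division or conjugation. The three statements above are proved in Appendix~\ref{appC}.

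\subsection{The block BLMS algorithm}

Suppose that the law of the training samples is drawn from a fixed prior, and that given this law the samples are independent and identically distributed. Each sample determines an error $\sE$, a polynomial of bounded degree in $\sW,\overline{\sW}$ with square integrable coefficients. Let $\mathbb E$ denote expectation given the law, and put $f=\mathbb E(\sE\overline{\sE})$. Using $B_\ell$ new samples at time $\ell$ gives the rule
\begin{equation}\label{block}
\sW_{\ell+1}=\sW_\ell-\frac{\mu_\ell}{B_\ell}\sum_{b=1}^{B_\ell}\nabla_{\overline{\sW}}(\sE_{\ell,b}\overline{\sE_{\ell,b}})(\sW_\ell).
\end{equation}

\begin{corollary}[Block BLMS algorithm]
In each of the following cases there are $\mu_\ell\to0$ in $\C(\j)$ and integers $B_\ell$, depending only on the prior and on $\sW_0$, for which~\eqref{block} converges almost surely.
\begin{enumerate}
\item[i)] We have $\sE=\sD-\sX^T\sW$ with bicomplex data, and $\mathsf R=\mathbb E(\overline{\sX}\sX^T)$ is almost surely invertible. The limit is the Wiener solution $\mathsf R^{-1}\mathbb E(\sD\overline{\sX})$.
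\item[ii)] The coefficients of $\sE$ lie in $\C(\i)$, and almost surely $\nabla f$ lies in a set $\mathcal C$ as in Proposition~\ref{argmin} and the initial instance is regular. The limit is the global minimizer of the mean square error on $\C(\i)^m$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{holo} and the law of large numbers, Theorem~\ref{steer}~ii) applies with $F=\nabla f$. In case i), $F$ is the invertible $\C(\j)$-affine map $\sW\mapsto2\mathsf R\sW-2\mathbb E(\sD\overline{\sX})$.
\end{proof}

Two questions remain open. We do not know how many steps are needed to reach a given accuracy on a given fraction of $\mathcal P_{n,d}$. We also do not know whether real steps that do not tend to zero can achieve the conclusion of Theorem~\ref{main}.

\appendix

\section{Flows realized by gradient steps}\label{appA}

Put $\Phi_\mu(z)=z-\mu F(z)$. A \emph{word} is a finite list $w=(\mu_1,\dots,\mu_m)$ of complex numbers. We write $|w|=\max|\mu_i|$ and $\Phi_w=\Phi_{\mu_m}\circ\dots\circ\Phi_{\mu_1}$. The \emph{path} of an instance under $w$ is the list of its successive iterates. Random words take finitely many values. We set
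\[
V_k=H^kF,\qquad k\ge0 .
\]

\begin{lemma}\label{words}
For every complex polynomial $p$ there are words $w_s$, $s>0$, of fixed length, such that $|w_s|\to0$ and
\[
\Phi_{w_s}(z)=z+s\,p(H)F(z)+o(s)\qquad(s\to0),
\]
uniformly on compact subsets of $M$.
\end{lemma}

\begin{proof}
All remainders below are uniform on compact sets, by Cauchy's inequalities.

We first find, for each $k\ge1$, a word $a=(1,a')$ with $\Phi_{ha}(z)=z+O(h^k)$ as $h\to0$. For $k=1$ take $a=(1)$. If $\Phi_{ha}(z)=z+h^kU(F,z)+O(h^{k+1})$ and $\omega^k=-1$, then the word $(a,\omega a)$ works for $k+1$. This is the usual cancellation in composition methods~\cite{Suzuki}.

For small $h,\eta$ put $z'=z+\eta(I-hH)^{-1}F(z)$. Then $\Phi_{h-\eta}(z)=\Phi_h(z')+O(\eta^2)$. Applying $\Phi_{ha'}$ to both sides gives
\begin{equation}\label{resolvent}
\Phi_{(h-\eta,\,ha')}(z)=z+\eta(I-hH)^{-1}F(z)+O(|\eta|^2+|h|^k).
\end{equation}
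Write $p(x)=\sum_{l<r}p_lx^l$ and $s=\eps^{2r}$, and take $k=2r+1$. Let $h_1,\dots,h_r$ be the roots of $h^r=\eps^r$, and put
\[
\eta_i=\frac sr\sum_{l<r}p_lh_i^{-l}=O(\eps^{r+1}).
\]
Then $\sum_i\eta_ih_i^l=sp_l$ for $0\le l<r$, and therefore
\[
\sum_i\eta_i(I-h_iH)^{-1}=s\,p(H)+O(\eps^{2r+1}).
\]
Concatenate the $r$ words $(h_i-\eta_i,h_ia')$. Each moves the point by $O(\eps^{r+1})$, so the main terms in~\eqref{resolvent} add up with an error $O(\eps^{2r+2})$. The total error is $O(\eps^{2r+1})=o(s)$.
\end{proof}

In the rest of this appendix, $\Omega$ is a finite topological sum of sets, each of which is open in some $M_n$ or open in the set of affine instances of some $M_n$. For compact $K\subset\Omega$ and small $r$, the set
\[
K_r=\{(F,z+u):(F,z)\in K,\ |u|\le r\}
\]
is a compact subset of $\Omega$.

A \emph{field} assigns a vector of $\C^n$ to each instance of dimension $n$. Fields move $z$ and leave $F$ fixed. We write $Xb$ and $D_XY$ for real directional derivatives in $z$, and $[X,Y]=D_XY-D_YX$. A function or field is \emph{smooth} if its real derivatives in $z$ of all orders exist and are continuous on $\Omega$.

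\begin{definition}
A continuous field $X$ on a compact set $K\subset\Omega$ is \textbf{realizable} on $K$ if the following holds for every $\eps>0$ and all sufficiently small $s>0$. There is a random word $w$ with $|w|\le\eps$ such that, for each $(F,z)\in K$, with probability at least $1-\eps s$ the path stays within $\eps$ of $z$ and
\[
|\Phi_w(z)-z-sX(F,z)|\le\eps s .
\]
We denote by $\fR$ the set of smooth fields $X$ on $\Omega$ such that $X$ and $-X$ are realizable on every compact set.
\end{definition}

A uniform limit of fields realizable on $K$ is realizable on $K$. By Lemma~\ref{words}, every field $p(H)F$ lies in $\fR$.

\begin{lemma}\label{track}
Let $X$ be realizable on $K$, and let $T,r,L,\eps>0$. There is a random word $w$ with $|w|\le\eps$ and the following property. Let $\gamma:[0,T]\to\C^n$ be any integral curve of $X(F,\cdot)$. Assume that for each $t$ the closed ball $U_t$ of radius $r$ about $\gamma(t)$ satisfies $\{F\}\times U_t\subset K$, and that $X(F,\cdot)$ is $L$-Lipschitz on $U_t$. Then, with probability at least $1-\eps$, the path of $(F,\gamma(0))$ stays within $\eps$ of $\gamma([0,T])$ and ends within $\eps$ of $\gamma(T)$.
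\end{lemma}

\begin{proof}
Take $s=T/m$ and concatenate $m$ independent copies of a word given by the definition with tolerance $\delta$. Let $e_k$ be the distance to $\gamma(ks)$ after $k$ copies, and let $A=\max_K|X|$. If $As\le r$, $e_k\le r$ and the next copy succeeds, then
\[
e_{k+1}\le(1+Ls)e_k+\delta s+LAs^2 .
\]
Until a copy fails we thus have $e_k\le Te^{LT}(\delta+LAs)$, provided this bound is at most $r$. By independence, some copy fails with probability at most $\delta T$. Choose $\delta$ small and then $m$ large.
\end{proof}

\begin{lemma}\label{lie}
The set $\fR$ is a real Lie algebra.
\end{lemma}

\begin{proof}
Positive multiples are obtained by rescaling $s$. For a sum, follow a word for $X$ on $K$ by an independent word for $Y$ on $K_r$. For a bracket, follow the flows of $X,Y,-X,-Y$ in turn, each for time $\sqrt s$. This sends $z$ to $z+s[X,Y]+O(s^{3/2})$, uniformly on $K$. By Lemma~\ref{track}, each of the four flows can be reproduced with error and failure probability at most $s^2$.
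\end{proof}

The next lemma produces multipliers that are not limits of polynomials. This is where random words are needed.

\begin{lemma}\label{runge}
Let $b$ be a smooth function and $Y$ a smooth field on $\Omega$, such that $p(b)Y\in\fR$ for every complex polynomial $p$.
\begin{enumerate}
\item[i)] If $b$ has no zeros, then $Y/b\in\fR$.
\item[ii)] If $b$ is holomorphic in $z$ and $Yb$ is real valued, then $c\,b^*Y\in\fR$ for every $c\in\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypotheses also hold for $-Y$, so it suffices to treat one sign. Fix a compact set $K$, a radius $r$ with $K_{3r}\subset\Omega$, and $0<\delta<1$.

i) Choose $R>1$ such that $|b|,|b|^{-1},|db|,|Y|\le R$ on $K_{3r}$. By Runge's theorem there is a polynomial $q$ such that $\psi(x)=1/x-q(x)$ satisfies
\[
|\psi(x)|\le\delta\qquad\text{for }R^{-1}\le|x|\le R,\quad|\arg x|\le3 .
\]
Let $\gamma$ be an integral curve of $\psi(b)Y$ of duration $s$ that starts in $K_r$. For small $s$ it stays in $K_{2r}$, and $\arg b$ varies by less than $1$ along it. If $|\arg b|\le2$ at some point of $\gamma$, then $|\psi(b)|\le\delta$ on all of $\gamma$, and $\arg b$ varies by at most $R^3\delta s$. Choose $\theta$ uniformly in $[-1,1]\cap\delta s\Z$. For each $\gamma$, with probability at least $1-(R^3+5)\delta s$, the angle $\arg b$ stays at distance at least $2\delta s$ from $\theta$ along $\gamma$.

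Let $K^\theta$ be the part of $K_{3r}$ where $\arg b$ is at distance at least $\delta s$ from $\theta$. Runge's theorem on a slit annulus shows that $\psi(b)Y$ is a uniform limit on $K^\theta$ of fields $p(b)Y$, so it is realizable there. The curves that keep the distance $2\delta s$ have a neighborhood of fixed radius inside $K^\theta$. For each $\theta$, apply Lemma~\ref{track} with $T=s$ and $\eps=s^2$. We obtain a random word that sends each point of $K_r$ to $z+s\psi(b)Y+O(s^2)$, along a path within $O(s)$ of $z$, with failure probability at most $(R^3+5)\delta s+s^2$. Precede it by an independent word for $q(b)Y$ on $K$. Since $R$ does not depend on $\delta$, the sum $Y/b$ is realizable on $K$.

ii) We first realize $X=\j(\Re b)Y$. For every real constant $y$, the flow of $\j yY$ preserves $\Re b$. Choose $\theta$ uniformly in $[0,\delta)\cap\delta^2s\Z$, and let $\chi(y)$ be the largest element of $\theta+\delta\Z$ not exceeding $y$. Consider the part of $K_{3r}$ where $\Re b$ is at distance at least $\delta^2s$ from $\theta+\delta\Z$. The field $\j\chi(\Re b)Y$ is realizable there, by Runge's theorem on finitely many disjoint rectangles.

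For a given instance of $K$, this distance is at least $2\delta^2s$ with probability $1-O(\delta s)$, and it is constant along the integral curve. Lemma~\ref{track}, with $T=s$ and $\eps=s^2$, gives a word that sends $z$ to $z+sX+O(\delta s+s^2)$ with failure probability $O(\delta s+s^2)$. The constants do not depend on $\delta$. Hence $X\in\fR$.

For $|\omega|=1$ the pair $(\omega^*b,\omega Y)$ also satisfies the hypotheses. Therefore
\[
2\j\Re(\omega^*b)\,\omega Y=\j bY+\j\omega^2b^*Y\in\fR .
\]
Subtracting $\j bY$ and taking real multiples completes the proof.
\end{proof}

\section{The Lie algebra of gradient steps}\label{appB}

Let $\fg$ be the complex Lie algebra of fields on $M$ generated by $V_0,V_1,\dots$. By Lemmas~\ref{words} and~\ref{lie}, its restriction to any $\Omega$ as above lies in $\fR$. On affine instances the $V_k$ commute, so $[\fg,\fg]$ vanishes there.

Fix $n$, and let $\fg_n$ be the restriction of $\fg$ to $M_n$. Let $\fk_n\subset\fg_n$ consist of the restrictions of those elements of $[\fg,\fg]$ that vanish on $M_{n'}$ for all $n'<n$. Let $\mathcal J$ be the ring of functions on $M_n$ that are polynomials in finitely many Taylor coefficients of $F$ at $z$. It contains $\tau_k=\tr H^k$. At an instance with simple eigenvalues, define linear maps $T_i$ by
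\[
T_iY=-4c_{ii}\,d\lambda_i(Y)\,X_i .
\]

\subsection*{Multipliers}

\begin{lemma}\label{tensor}
For each polynomial $a$ in $n$ variables there is an $n\times n$ matrix $S_a$ over $\mathcal J$ such that $S_a\fg_n\subset\fk_n$ and, at instances with simple eigenvalues,
\begin{equation}\label{Sa}
S_a=\Delta^{4n+4}\sum_{\pi}a(\lambda_{\pi(1)},\dots,\lambda_{\pi(n)})\,T_{\pi(1)}\cdots T_{\pi(n)} .
\end{equation}
The sum is over the permutations of $\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
For holomorphic fields $X,Y$ and a holomorphic function $\lambda$, we have
\begin{equation}\label{casimir}
\begin{split}
[\lambda^2X,[X,Y]]-2[\lambda X,[\lambda X,Y]]&+[X,[\lambda^2X,Y]]\\
&=-4(X\lambda)(Y\lambda)X .
\end{split}
\end{equation}
Indeed, neither side changes when a constant is added to $\lambda$, so we may evaluate at a zero of $\lambda$. There the three double brackets equal $0$, $(X\lambda)(Y\lambda)X$ and $-2(X\lambda)(Y\lambda)X$.

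For a polynomial $\Pi$ in $2n$ variables, define the operator $B_\Pi$ by linear extension of
\[
x_1^{k_1}\cdots x_{2n}^{k_{2n}}\longmapsto\ad V_{k_1}\cdots\ad V_{k_{2n}} .
\]
It maps $\fg$ into $[\fg,\fg]$. Group the indices into the $n$ pairs $\{2k-1,2k\}$, and take
\[
\Pi=a(x_2,x_4,\dots,x_{2n})\prod_{k=1}^n(x_{2k-1}-x_{2k})^2\prod_{l<l'}(x_l-x_{l'})^{2n+2},
\]
where the last product is restricted to indices in different pairs.

Work near an instance $(F,z)$ of dimension $n'\le n$ with simple eigenvalues. Since $V_k=\sum_i\lambda_i^kX_i$, we have $B_\Pi=\sum_\iota B^\iota_\Pi$. Here $\iota$ runs over the labelings $\{1,\dots,2n\}\to\{1,\dots,n'\}$, and $B^\iota$ sends a product $\prod_lp_l(x_l)$ to the ordered product of the operators $\ad\big(p_l(\lambda_{\iota(l)})X_{\iota(l)}\big)$.

The bracket of fields vanishing at $z$ to orders $k$ and $k'$ vanishes to order at least $k+k'-1$. Expand a polynomial about the point $x^\iota=(\lambda_{\iota(l)}(z))_l$. It follows that its terms of degree greater than $2n$ contribute nothing to the value of $B^\iota Y$ at $z$.

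If $\iota$ gives the same label to two indices in different pairs, then $\Pi$ vanishes at $x^\iota$ to order greater than $2n$, and $\iota$ contributes nothing. This always happens when $n'<n$. When $n'=n$, the other labelings are $\iota(2k-1)=\iota(2k)=\pi(k)$, with $\pi$ a permutation. For such a labeling, up to terms of degree greater than $2n$, the polynomial $\Pi$ equals
\[
a(\lambda_{\pi(1)}(z),\dots,\lambda_{\pi(n)}(z))\,\Delta(z)^{4n+4}\prod_k(x_{2k-1}-x_{2k})^2 .
\]
By~\eqref{casimir}, the $k$th factor of this product acts as $T_{\pi(k)}$ near $z$. So $B_\Pi Y$ equals the right side of~\eqref{Sa} applied to $Y$, for every holomorphic field $Y$.

Define the columns of $S_a$ by applying $B_\Pi$ to the constant coordinate fields. Their entries lie in $\mathcal J$. Instances with simple eigenvalues are dense. Hence for $Y\in\fg$ the field $B_\Pi Y$ equals $S_aY$ on $M_n$ and vanishes on $M_{n'}$ for $n'<n$.
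\end{proof}

We use the following theorem of Formanek~\cite{Formanek}, also proved by Razmyslov. For each $n$ there is a polynomial in noncommuting variables, with zero constant term, whose values on complex $n\times n$ matrices are scalar matrices and are not all zero. It is called a central polynomial.

\begin{lemma}\label{scalar}
Let $\nu$ be a Borel probability measure on $M$. There is a nonzero $\sigma\in\mathcal J$ which does not vanish at $\nu$-almost any regular instance of $M_n$, and for which
\[
\sigma\fg_n\subset\fk_n,\qquad\sigma\tau_k\fg_n\subset\fk_n\quad(1\le k\le n).
\]
\end{lemma}

\begin{proof}
Fix a regular instance. The $X_i$ form a basis of $\C^n$, and the $d\lambda_k$ form a basis of its dual. Since no $c_{ik}$ vanishes, $T_{\pi(1)}\cdots T_{\pi(n)}$ is a nonzero multiple of $X_{\pi(1)}\otimes d\lambda_{\pi(n)}$. By Lagrange interpolation, a polynomial $a$ of degree less than $n$ in each variable can isolate any one term of~\eqref{Sa}. If $n\ge2$, we thus obtain every $X_i\otimes d\lambda_k$ with $i\ne k$. Products of two of these give every $X_i\otimes d\lambda_k$, up to nonzero factors. Therefore the products $S_aS_{a'}$, with $a,a'$ monomials of degree less than $n$ in each variable, span all matrices at this instance. This also holds for $n=1$.

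Substitute linear combinations of these finitely many products, with a vector $\xi$ of constant coefficients, into a central polynomial. The result is $\sigma_\xi I$, where $\sigma_\xi\in\mathcal J$ depends polynomially on $\xi$. At each regular instance it is a nonzero polynomial in $\xi$. By Fubini's theorem, for almost every $\xi$ the function $\sigma=\sigma_\xi$ is nonzero and its zeros among regular instances form a $\nu$-null set.

Finally, $\sigma I$ is a linear combination of nonempty products of matrices $S_a$. So is $\sigma\tau_kI$, because $\tau_kS_a=S_{\tilde a}$ with $\tilde a(y)=a(y)\sum_iy_i^k$. Lemma~\ref{tensor} gives both inclusions.
\end{proof}

\subsection*{Separation of instances}

Consider the unital algebra
\[
\mathcal A=\{a\in\mathcal J:a\fg_n\subset\fg_n\}.
\]
It is stable under differentiation along $\fg_n$, since $(Xa)Y=[X,aY]-a[X,Y]$. It contains $\sigma$ and $\sigma\tau_k$. Hence the functions $\tau_k$ and
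\[
\vartheta=\det(V_{i-1}\tau_k)_{i,k=1}^n
\]
lie in $\mathcal A[1/\sigma]$. We have $V_{i-1}=\sum_l\lambda_l^{i-1}X_l$ and $d\tau_k=k\sum_l\lambda_l^{k-1}d\lambda_l$, so $\vartheta\neq0$ at regular instances, by Vandermonde's determinant. Choose $m$ with $\sigma^m\vartheta\in\mathcal A$, and put
\[
\beta=\sigma^{m+1}\vartheta,\qquad\Omega_n=\{\beta\ne0\}\subset M_n,
\]
\[
\cO=\mathcal A[1/\beta],\qquad\fL_n=\bigcup_{k\ge0}\beta^{-k}\fg_n .
\]
The open set $\Omega_n$ contains $\nu$-almost every regular instance of $M_n$. The functions $\sigma$ and $\vartheta$ are units of $\cO$, and $\beta\fg_n\subset\fk_n$. The space $\fL_n$ is a Lie algebra of fields on $\Omega_n$. It is an $\cO$-module, and it acts on $\cO$ by derivations.

The fields $V_0,\dots,V_{n-1}$ form a frame on $\Omega_n$. The coordinates of $X\in\fL_n$ in this frame are obtained from the functions $X\tau_k\in\cO$ by inverting the matrix $(V_{i-1}\tau_k)$, so they lie in $\cO$. Thus the frame is an $\cO$-basis of $\fL_n$. The fields $\partial_1,\dots,\partial_n$ defined by $\partial_i\tau_k=\delta_{ik}$ form another basis.

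\begin{proposition}\label{separate}
Suppose that every function in $\cO$ takes the same value at two instances $(F,z)$ and $(\widetilde F,\tilde z)$ of $\Omega_n$. Then an affine map $\Psi$ conjugates $F$ to $\widetilde F$, sends $z$ to $\tilde z$, and carries the frame $V_0,\dots,V_{n-1}$ at the first instance to the frame at the second.
\end{proposition}

\begin{proof}
Since $HV_k=V_{k+1}$, we have $H\fL_n\subset\fL_n$. We claim that $D_XV_k\in\fL_n$ for all $X\in\fL_n$. For $k=0$ this field is $HX$. The symmetry of $F''$ gives
\[
D_X(HY)-D_Y(HX)=H[X,Y].
\]
Taking $Y=V_k$, we get
\[
D_XV_{k+1}=D_{HX}V_k+[V_k,HX]+H[X,V_k],
\]
and the claim follows by induction. By the Leibniz rule, $D_XY\in\fL_n$ for all $X,Y\in\fL_n$. The identity
\[
\begin{split}
F^{(k+1)}(X,Y_1,\dots,Y_k)={}&D_X\big(F^{(k)}(Y_1,\dots,Y_k)\big)\\
&-\sum_iF^{(k)}(Y_1,\dots,D_XY_i,\dots,Y_k)
\end{split}
\]
now shows that every field $F^{(k)}(V_{i_1},\dots,V_{i_k})$ lies in $\fL_n$.

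Let $Q$ be the matrix with columns $V_0,\dots,V_{n-1}$. The derivatives at $0$ of the entire map $u\mapsto Q^{-1}F(z+Qu)$ are the coordinates of the fields just found, so they lie in $\cO$. This map is therefore the same for both instances. Define $\Psi$ by $\Psi(z+Qu)=\tilde z+\widetilde Qu$.
\end{proof}

\subsection*{The density theorem}

Fix a closed ray from the origin of $\C$. Let $\Omega_0$ be the set of affine instances, of all dimensions, for which $H$ has no eigenvalue on this ray. Let $\Omega^N$ be the topological sum of $\Omega_1,\dots,\Omega_N$ and of the part of $\Omega_0$ of dimension at most $N$.

\begin{theorem}\label{density}
Let $X$ be a continuous field on a compact set $K\subset\Omega^N$. Assume that $X$ is a constant multiple of $H^{-1}F$ on $K\cap\Omega_0$. Assume also that $X(\widetilde F,\Psi z)=LX(F,z)$ whenever $\Psi$, with linear part $L$, conjugates $F$ to $\widetilde F$ and both instances lie in $K$. Then $X$ is realizable on $K$.
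\end{theorem}

\begin{proof}
We use $\fR$ for $\Omega=\Omega^N$. Fields on one summand are extended by $0$, and functions by $1$.

\emph{Step 1: $\fL_n\subset\fR$.} We argue by descending induction on $n\le N$. A field $Y\in\fk_n$ is the restriction of an element of $\fg$ that vanishes on $\Omega_0,\dots,\Omega_{n-1}$. The restriction of that element to $\Omega_{n'}$, for $n<n'\le N$, lies in $\fL_{n'}\subset\fR$. Subtracting these restrictions gives $Y\in\fR$. Now every element of $\fL_n$ is of the form $Y/b$, with $Y\in\beta\fg_n$ and $b$ a power of $\beta$. For each polynomial $p$ we have $p(b)Y\in\beta\fg_n\subset\fk_n$. Lemma~\ref{runge}~i) gives $Y/b\in\fR$.

The same subtraction shows that the restriction of $p(H)F$ to $\Omega_0$ lies in $\fR$. By Runge's theorem, $1/x$ is a locally uniform limit of polynomials off the ray. So the part of $X$ on $K\cap\Omega_0$ is a uniform limit of such restrictions.

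\emph{Step 2: $a^*Y\in\fR$ for all $a\in\cO$ and $Y\in\fL_n$.} Call $(a,Y)$ \emph{good} if $\C\,a^*Y\subset\fR$. For $Z\in\fL_n$ and $c\in\C$ we have
\begin{align*}
[Z,ca^*Y]&=ca^*[Z,Y]+c(Za)^*Y,\\
[\j Z,-\j ca^*Y]&=ca^*[Z,Y]-c(Za)^*Y .
\end{align*}
So if $(a,Y)$ is good, then $(Za,Y)$ and $(a,[Z,Y])$ are good. Write $\tau=\tau_k$ and $\partial=\partial_k$. The pair $(\tau,\partial)$ is good by Lemma~\ref{runge}~ii). Taking $Z=a\partial$ shows that $(a,\partial)$ is good for every $a\in\cO$. For fixed $a$, the fields $Y$ with $(a,Y)$ good thus form an ideal of $\fL_n$ containing $\partial$. For every $a'\in\cO$, this ideal contains
\[
[\partial,\tau^2\partial]=2\tau\partial\qquad\text{and}\qquad[a'\partial,\tau\partial]-[a'\tau\partial,\partial]=2a'\partial .
\]
Since $k$ is arbitrary, the ideal is all of $\fL_n$.

\emph{Step 3.} The span of the products $a^*a'$, with $a,a'\in\cO$, is a unital algebra closed under conjugation. By Proposition~\ref{separate} and the hypothesis on $X$, the coordinates of $X$ in the frame $V_0,\dots,V_{n-1}$ agree at any two points of $K\cap\Omega_n$ that this algebra does not separate. By the Stone--Weierstrass theorem they are uniform limits of its elements. Adding the approximations on the different summands, we see that $X$ is a uniform limit on $K$ of fields in $\fR$.
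\end{proof}

\section{Proofs of the convergence theorems}\label{appC}

\subsection*{Proof of Theorem~\ref{steer}}

Part i) is the case $F_{\ell,B}=F$ of part ii). Let $\nu$ be the law of $(F,z_0)$, and construct the sets $\Omega_n$ for this $\nu$. An affine instance has eigenvalues on only finitely many rays. By Fubini's theorem we can therefore choose the ray so that $\nu$-almost every affine instance lies in $\Omega_0$. Then $(F,z_0)$ lies almost surely in $\Omega=\bigcup_{n\ge0}\Omega_n$.

We construct the steps in stages. Suppose that finitely many steps and block sizes have been chosen, and that the current random instance $(F,z)$ lies almost surely in $\Omega$. Write $\zeta=\zeta(F)$, and let $\eps>0$.

\emph{A curve to the target.} For $\theta\in\R$ consider the spiral
\[
\gamma(t)=\zeta+e^{-(1+\j\theta)t}(z-\zeta),\qquad t\ge0 .
\]
If $(F,z)\in\Omega_n$ with $n\ge1$, the entire function $\omega\mapsto\beta\big(F,\zeta+e^{-\omega}(z-\zeta)\big)$ does not vanish at $0$, so it has countably many zeros. Hence the spiral stays in $\Omega_n$ for all but countably many $\theta$. If $(F,z)\in\Omega_0$, it stays in $\Omega_0$ for every $\theta$. By Fubini's theorem we can fix $\theta$ so that the spiral almost surely stays in $\Omega$.

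\emph{A word that follows the curve.} By Lusin's theorem there are $N$ and a compact set $K'\subset\Omega^N$, of probability at least $1-\eps$, with the following properties. The spirals from $K'$ stay in $\Omega^N$, and $\zeta$ is defined and continuous on the set of maps $F$ that occur in $K'$. Choose $T>0$ with $e^{-T}|z-\zeta|\le\eps$ on $K'$. The spirals from $K'$, for $0\le t\le T$, fill a compact set $K''\subset\Omega^N$. Put $K=K''_r$ with $r$ small. They are integral curves of the field
\[
X(F,z)=(1+\j\theta)(\zeta(F)-z).
\]
This field is continuous on $K$, Lipschitz in $z$ and equivariant. On affine instances it equals $-(1+\j\theta)H^{-1}F$. By Theorem~\ref{density} it is realizable on $K$.

Apply Lemma~\ref{track} and average over the instance. Some value $w\in\C^m$ of the random word has the following property: with probability at least $1-2\eps$, the path of $(F,z)$ under $w$ stays within $|z-\zeta|+\eps$ of $\zeta$ and ends within $2\eps$ of $\zeta$. We have $|w|\le\eps$, and we may assume $m\ge1$.

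\emph{Sampling and return to $\Omega$.} A path of length $m$ depends continuously on the $m$ maps and the $m$ steps used. Choose the next $m$ block sizes so large that, with probability at least $1-\eps$, replacing $F$ by the maps $F_{\ell,B_\ell}$ changes the path by at most $\eps$.

Let $z'(w')$ be the endpoint of the sampled path when $w$ is replaced by $w'\in\C^m$. If $(F,z)\in\Omega_n$ with $n\geq1$, the function $w'\mapsto\beta(F,z'(w'))$ is entire, and it does not vanish at $w'=0$. By Fubini's theorem, for almost every $w'$ the instance $(F,z'(w'))$ lies almost surely in $\Omega$. Choose such a $w'$ so close to $w$ that $|w'|\le2\eps$ and, with probability at least $1-\eps$, the path changes again by at most $\eps$. We take $w'$ as the next list of steps.

With probability at least $1-4\eps$, the path of this stage stays within $|z-\zeta|+3\eps$ of $\zeta$ and ends within $4\eps$ of $\zeta$. We then say that the stage succeeds. Whether it succeeds or not, it ends almost surely in $\Omega$, so the construction can continue.

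\emph{Conclusion.} Take $\eps=2^{-k}$ at stage $k$. Then $\mu_\ell\to0$. By the Borel--Cantelli lemma, almost surely all but finitely many stages succeed. If stages $k-1$ and $k$ succeed, then every iterate of stage $k$ is within $11\cdot2^{-k}$ of $\zeta(F)$. Hence $z_\ell\to\zeta(F)$ almost surely.\qed

\subsection*{Proof of Proposition~\ref{argmin}}

For a compact set $A\subset\R^n$, the gradients in $\mathcal C$ whose minimizer lies in $A$ form a relatively closed set. Thus $\zeta$ is Borel.

Let $\Psi(z)=Lz+c$ conjugate $\nabla f$ to $\nabla\tilde f$. If one of these maps is affine, so is the other, and $\Psi$ matches their unique zeros, which are the minimizers. Otherwise, let $\Psi^*$ be obtained by conjugating the coefficients of $\Psi$. Since $f$ and $\tilde f$ are real, $\Psi^*$ also conjugates $\nabla f$ to $\nabla\tilde f$. So $\Psi^{-1}\Psi^*$ is a symmetry of $\nabla f$, hence the identity, and $\Psi$ is real.

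Put $g=\tilde f\circ\Psi$ and $P=L^TL$. Then $P$ is positive definite and $\nabla g=P\nabla f$. The Hessians of $f$ and $g$ are symmetric, so $P$ commutes with the Hessian of $f$ at every point. Decompose $\R^n$ into the eigenspaces of $P$, with eigenvalues $p_i>0$ and components $x^{(i)}$. The mixed second derivatives of $f$ between different eigenspaces vanish. Therefore
\[
f=\sum_if_i(x^{(i)}),\qquad g=\sum_ip_if_i(x^{(i)})+\text{constant}.
\]
These two functions have the same minimizer, which proves the equivariance.\qed

\subsection*{Proofs of Theorem~\ref{main} and Corollary~\ref{roots}}

Let $e\ge2$. Call a polynomial map $F$ of degree at most $e$ \emph{separated} if it has exactly $e^n$ zeros, they affinely span $\C^n$, and $\tr F'$ takes distinct values at them. A symmetry of such a map permutes the zeros and preserves $\tr F'$. It therefore fixes every zero and is the identity.

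By Chevalley's theorem, the separated maps form a constructible set. For generic $\kappa\in\C^n$ this set contains the gradient map with components $\kappa_i(z_i^e-1)$. It also contains all nearby maps, because the zeros are simple and the leading forms have no common nontrivial zero. A constructible set with nonempty interior contains the complement of a proper algebraic set. This applies to the space of all complex maps of degree at most $e$, and also to the subspace of gradients. Hence almost every complex map of degree $e$ is separated, and so is almost every real gradient of degree $e$.

\begin{proof}[Proof of Theorem~\ref{main}]
For $f\in\mathcal P_{n,d}$, the function
\[
y\longmapsto\min_{x\in\R^n}\big(f(x)+y^Tx\big)
\]
is finite and concave on $\R^n$, so it is differentiable almost everywhere. At a point of differentiability every minimizer equals its gradient. Thus almost every $f\in\mathcal P_{n,d}$ has a unique minimizer.

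Let $\mathcal C$ consist of the gradients of those $f\in\mathcal P_{n,d}$, for all $n$ and $d$, that have a unique minimizer and for which $d=2$ or $\nabla f$ is separated with $e=d-1$. This is a countable union of semialgebraic sets, and it contains $\nabla f$ for almost every $f$. By Proposition~\ref{argmin}, the minimizer is a target on $\mathcal C$. If $d=2$, every instance is affine. If $d\ge4$, then for each $z_0\in\C^n$ the instance $(\nabla f,z_0)$ is regular for almost every $f$, by Remark~\ref{generic}.

Choose $(n,d)$ at random, giving positive probability to each pair. Choose $f\in\mathcal P_{n,d}$ with a positive density. Independently of $f$, let $z_0$ be a standard Gaussian vector in $\R^n$, a standard Gaussian vector in $\C^n$, or $0$, each with probability $1/3$. Theorem~\ref{steer}~i) gives the required sequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{roots}]
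For a separated map $F$, let $\zeta(F)$ be the zero at which $\tr F'$ is largest in the lexicographic order on $\C=\R^2$. For an invertible affine map, let it be the unique zero. This choice is semialgebraic in each dimension and degree, and conjugacies preserve it. So it is a target. For $d\ge2$ almost every instance is regular, by Remark~\ref{generic}. We conclude from Theorem~\ref{steer}~i) as in the previous proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABS} A. Agrachev, Yu. Baryshnikov and A. Sarychev, Ensemble controllability by Lie algebraic methods, \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 921--938.

\bibitem{ADV} D. Alpay, K. Diki and M. Vajiac, Two bicomplex and one multicomplex least mean square algorithms, arXiv:2209.11899.

\bibitem{AP} J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization, arXiv:2309.16530.

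\bibitem{AL} E. Anders\'en and L. Lempert, On the group of holomorphic automorphisms of $\C^n$, \emph{Invent. Math.} 110 (1992), 371--388.

\bibitem{Brandwood} D. H. Brandwood, A complex gradient operator and its application in adaptive array theory, \emph{IEE Proc. F} 130 (1983), 11--16.

\bibitem{Formanek} E. Formanek, Central polynomials for matrix rings, \emph{J. Algebra} 23 (1972), 129--132.

\bibitem{GM} S. B. Gelfand and S. K. Mitter, Recursive stochastic algorithms for global optimization in $\R^d$, \emph{SIAM J. Control Optim.} 29 (1991), 999--1018.

\bibitem{GJM} J. D. George, S. Y. Jung and N. M. Mangan, Walking into the complex plane to `order' better time integrators, arXiv:2110.04402.

\bibitem{Grimmer} B. Grimmer, Provably faster gradient descent via long steps, \emph{SIAM J. Optim.} 34 (2024), 2588--2608.

\bibitem{HJ} C. He and X. Jiang, Gradient descent achieves $\mathcal O(\eps^{-7/4})$ convergence, arXiv:2611.31917.

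\bibitem{LK} J.-S. Li and N. Khaneja, Ensemble control of Bloch equations, \emph{IEEE Trans. Automat. Control} 54 (2009), 528--536.

\bibitem{LZZ} Y. Liu, Z. Zeng and J. Zhang, Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization, arXiv:2611.33931.

\bibitem{McMullen} C. McMullen, Families of rational maps and iterative root-finding algorithms, \emph{Ann. of Math.} 125 (1987), 467--493.

\bibitem{MV} H. Munthe-Kaas and O. Verdier, Aromatic Butcher series, \emph{Found. Comput. Math.} 16 (2016), 183--215.

\bibitem{OHKSC} G. Ozgul, D. Herman, J. L. Kim, S. H. Sureshbabu and S. Chakrabarti, Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions, arXiv:2611.12769.

\bibitem{Razmyslov} Yu. P. Razmyslov, \emph{Identities of Algebras and Their Representations}, Transl. Math. Monogr. 138, Amer. Math. Soc., 1994.

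\bibitem{SS} M. Shub and S. Smale, On the existence of generally convergent algorithms, \emph{J. Complexity} 2 (1986), 2--11.

\bibitem{SA} H. Shugart and J. M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423.

\bibitem{Suzuki} M. Suzuki, Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations, \emph{Phys. Lett. A} 146 (1990), 319--323.

\bibitem{WMcB} B. Widrow, J. McCool and M. Ball, The complex LMS algorithm, \emph{Proc. IEEE} 63 (1975), 719--720.

\end{thebibliography}

\end{document}
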